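\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hm}{H^1_{\rm mix}}
\newcommand{\DQ}{\texttt{DQ-EDMD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Minimax Recovery of Extended Dynamic Mode Decomposition from Dither-Quantized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dither quantization turns Extended Dynamic Mode Decomposition (EDMD) into a regularized least-squares problem, whose bias persists however many snapshots are collected. This paper determines how accurately the unquantized EDMD matrix can be recovered. We consider states in the unit cube of $\R^n$, a non-saturating quantizer of resolution $\epsilon$, and the worst case over all dynamics and all trajectories whose Gram matrix exceeds a fixed lower bound. For every continuous, nonconstant dictionary, we show that EDMD with data-driven regularizers is minimax optimal up to a constant. This holds for every word length and every number of snapshots $T\ge T_0$, and the constant depends on neither. The optimal error is of order $\epsilon/\sqrt T$ for smooth dictionaries. At any fixed word length it tends to zero, and it is $O(T^{-1/2})$ if and only if the observables lie in the first-order Sobolev space of mixed smoothness. For the worst dictionaries of H\"older--Zygmund smoothness $s$, we find its exact order jointly in $\epsilon$ and $T$, logarithms included. For $s<n$ and fixed $\epsilon$ this order is $T^{-s/(2n)}(\log T)^{1-s/(2n)}$.
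\end{abstract}

\begin{IEEEkeywords}
EDMD, dither quantization, system identification, minimax estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odels} of nonlinear systems are often identified from measurements that have crossed a channel with few bits per sample. Extended Dynamic Mode Decomposition (EDMD) \cite{Williams} builds such a model by evaluating a dictionary of observables on the snapshots and fitting a linear map to the result. Since the observables are nonlinear and also serve as regressors, a zero-mean quantization error produces a systematic error in the model.

Maity and Goswami analyzed this effect under dither quantization, first for linear observables \cite{MG-DMD} and then for EDMD \cite{MG}; controlled systems are treated in \cite{Ataei}. The main theorem of \cite{MG} assumes bounded gradients and a residual with an absolutely convergent Taylor series. It states that, as the number of snapshots $T$ grows, dither-quantized EDMD (\DQ) approaches an EDMD problem with two regularization matrices of size $O(\epsilon^2)$, where $\epsilon$ is the resolution. Subtracting the regularizers would restore the unquantized solution. However, they are infinite series that depend on the unobserved states, and their approximation is left open in \cite{MG}.

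Noise-induced bias has also been addressed by total least squares \cite{Hemati}, by auxiliary observables \cite{Wanner}, by independent repeated evaluations of the dictionary \cite{Llamazares}, and by perturbative corrections \cite{Kuang}. The idea of replacing each term of the normal equations by an unbiased surrogate is classical \cite{Sheppard,Nakamura}. On the statistical side, averages of a function of unobserved points are studied in \cite{Pensky,PW}, and deconvolution of uniform noise in \cite{Benesova,GJ}. We know of no earlier result that gives the best achievable error for the EDMD matrix as a function of the dictionary, the word length and $T$.

In this paper we determine that error up to constant factors. The states lie in $[0,1]^n$, the quantizer does not saturate, and the dictionary is continuous and nonconstant. The error is the worst case over all dynamics and all trajectories with Gram matrix bounded below, and $T$ exceeds a threshold that does not depend on the word length. After writing the regularizers of \cite{MG} in closed form (Theorem~\ref{thm:reg}), we prove the following.
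\begin{itemize}
\item The regularizers can be estimated from the quantized data so that the corrected problem is minimax optimal among all estimators, up to a constant, for each individual dictionary (Theorem~\ref{thm:main}).
\item At any fixed word length, including one bit per coordinate, the error tends to zero. It is $O(T^{-1/2})$ exactly when the observables have mixed Sobolev smoothness one (Corollary~\ref{cor:fixed}).
\item For smooth dictionaries, the $O(\epsilon^2)$ bias of \cite{MG} is replaced by an error of exact order $\epsilon/\sqrt T$ (Corollary~\ref{cor:smooth}).
\item For every smoothness $s>0$ we obtain the exact worst-case order in $(\epsilon,T)$, with a transition at $s=n$ (Theorem~\ref{thm:rates}). For $s<n$ there is a dictionary for which going from one bit to $(\log_2T)/(2n)$ bits gains only a logarithmic factor.
\end{itemize}

Section~\ref{sec:bg} collects background, and Section~\ref{sec:ps} formulates the recovery problem. The results are in Section~\ref{sec:main}. Section~\ref{sec:ex} applies them to two standard dictionaries, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

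\textit{Notations:} $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm. Superscripts index coordinates, $(g\otimes g')(x,y)=g(x)g'(y)$, and $\log^+=\max\{\log,0\}$. The positive constants $c,C$ may change between lines. They may depend on $n$, the dictionary, and the parameters $\lambda$ and $s$ below, but never on the word length, $T$, or the trajectory. We write $u\asymp v$ for $cv\le u\le Cv$.

\section{Background}\label{sec:bg}

\subsection{Koopman Operator and EDMD}

Let $x_{t+1}=f(x_t)$, where $f$ is an unknown map of $\M=[0,1]^n$ into itself. The Koopman operator sends an observable $g$ to $g\circ f$. Given a dictionary $\varphi=(\varphi^1,\dots,\varphi^N)^\top:\R^n\to\R^N$, put
\[
\Phi=[\varphi(x_0)\ \cdots\ \varphi(x_{T-1})],\quad \Phi'=[\varphi(x_1)\ \cdots\ \varphi(x_T)],\quad
G=\tfrac1T\Phi\Phi^\top,\quad H=\tfrac1T\Phi'\Phi^\top .
\]
For $A\in\R^{N\times N}$,
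\begin{equation}\label{eq:quad}
\tfrac1T\|\Phi'-A\Phi\|^2=\tfrac1T\|\Phi'\|^2-2\tr(AH^\top)+\tr(A^\top AG).
\end{equation}
When $G\succ0$, the minimizer is the EDMD matrix $\K=HG^{-1}$.

\subsection{Dither Quantization}

Each coordinate is encoded by the $b$-bit uniform mid-point quantizer $\mathcal Q$ with range $(-\frac12,\frac32)$, where $b\ge1$. The resolution is $\epsilon=2^{1-b}$. The dither $w_t$ has i.i.d.\ coordinates, uniform on $[-\frac\epsilon2,\frac\epsilon2)$ and independent over time, so saturation has probability zero. The decoded state is
\[
\tilde x_t=\mathcal Q(x_t+w_t)-w_t=x_t+e_t .
\]
For every deterministic sequence $(x_t)$ in $\M$, the errors $e_t$ are i.i.d.\ and uniform on $[-\frac\epsilon2,\frac\epsilon2]^n$ \cite{Gray}. The value of $\tilde x_t$ modulo $\epsilon$ determines $w_t$, and hence the codeword. Thus the decoded states contain everything that the receiver knows.

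In any dimension $d$, let $e$ be uniform on $[-\frac\epsilon2,\frac\epsilon2]^d$, and define
\[
S\psi(z)=\E\,\psi(z+e),\qquad \Omega_d=[-\tfrac\epsilon2,1+\tfrac\epsilon2]^d .
\]
We call $z+[-\frac\epsilon2,\frac\epsilon2]^d$ the \emph{noise cube} at $z$. The operator $S$ is bounded from $L^2(\Omega_d)$ to $C([0,1]^d)$. On smooth compactly supported functions it has the right inverse
\begin{equation}\label{eq:D}
Du(y)=\epsilon^d\sum_{k\in\mathbb N_0^d}(\partial_1\cdots\partial_du)\big(y-\epsilon k-\tfrac\epsilon2(1,\dots,1)\big).
\end{equation}
Indeed, for $d=1$ we have $SDu(z)=\sum_{k\ge0}[u(z-\epsilon k)-u(z-\epsilon k-\epsilon)]=u(z)$, and in general the sum telescopes in each coordinate. Formula \eqref{eq:D} is a standard inversion formula for uniform noise \cite{Benesova}.

\subsection{Smoothness Classes}

For $s>0$, the H\"older--Zygmund class $\mathcal C^s$ consists of the restrictions to $\M$ of bounded continuous functions on $\R^n$ whose $r$-th differences with step $h$ are uniformly $O(\|h\|^s)$, where $r=\lfloor s\rfloor+1$. It is the usual H\"older class for noninteger $s$, and it contains the $s$ times continuously differentiable functions for integer $s$. We use two standard facts \cite[Ch.~2]{Triebel}. First, $\mathcal C^s$ is closed under products. Second, each $g\in\mathcal C^s$ can be written on $\M$ as
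\begin{equation}\label{eq:LP}
g=\sum_{l\ge0}g_l,\qquad \|\partial^\alpha g_l\|_\infty\le C_\alpha2^{l(|\alpha|-s)}\quad\text{for all multi-indices }\alpha,
\end{equation}
with smooth $g_l$ supported in one fixed cube. This is the Littlewood--Paley decomposition multiplied by a cutoff.

The space $\Hm$ on $[0,1]^d$ consists of the functions with weak derivatives $\partial^\alpha g\in L^2$ for all $\alpha\in\{0,1\}^d$. It is the $d$-th Hilbert tensor power of $H^1(0,1)$.

\section{Problem Statement}\label{sec:ps}

Let $\tilde\Phi,\tilde\Phi',\tilde G,\tilde H$ be formed from $\tilde x_t$ in place of $x_t$. The \DQ\ estimate of \cite{MG} is $\tilde\K=\tilde H\tilde G^{-1}$. We ask how close any estimate computed from $\tilde x_0,\dots,\tilde x_T$ can come to the matrix $\K$ of the same trajectory.

Fix $\lambda>0$. Let $\mathcal X_T$ be the set of trajectories $(x_0,\dots,x_T)$, of all maps $f:\M\to\M$, for which $G\succ\lambda I$. Define
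\[
\Risk(\hat\K)=\sup_{\mathcal X_T}\big(\E\|\hat\K-\K\|^2\big)^{1/2},\qquad
R(\epsilon,T)=\inf_{\hat\K}\Risk(\hat\K).
\]
The infimum is over all measurable, possibly randomized, estimators. They may use $\varphi$, $\lambda$, $\epsilon$ and $T$. Our goal is to find the order of $R(\epsilon,T)$ and an estimator that attains it.

\begin{rem}\label{rem:scope}
As in \cite{MG}, no ergodicity or regularity is imposed on $f$. Our upper bounds hold for every deterministic sequence in $\M$ with $G\succ\lambda I$. Our lower bounds remain true if only $C^\infty$ maps are allowed. They do not rule out faster recovery for a particular system, or under a prescribed bound on the derivatives of $f$.
\end{rem}

\section{EDMD with Quantized Data}\label{sec:main}

We first identify the regularizers, then show how to remove them optimally, and finally evaluate the remaining error.

\subsection{Large Data Regime}

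Since $e_t$ and $e_{t+1}$ are independent,
\[
\bar G:=\E\tilde G=\frac1T\sum_{t=0}^{T-1}S(\varphi\varphi^\top)(x_t),\qquad
\bar H:=\E\tilde H=\frac1T\sum_{t=0}^{T-1}S\varphi(x_{t+1})\,S\varphi(x_t)^\top .
\]
Set $\beta=-2(\bar H-H)^\top$ and $\Gamma=\bar G-G$.

\begin{thm}[Regularization without smoothness]\label{thm:reg}
Let $\varphi$ be Borel and bounded on $[-\frac12,\frac32]^n$. Let $\varpi>0$ bound $\|\varphi(y)-\varphi(y')\|$ for $y,y'$ in a common noise cube centered in $\M$. If $\bar G\succeq\lambda I$, then
\[
\K_{\rm reg}=\argmin_A\ \tfrac1T\|\Phi'-A\Phi\|^2+\tr(A\beta)+\tr(A^\top A\Gamma)
\]
is well defined. For $0<u\le c$, with probability at least $1-4N^2\exp(-Tu^2/\varpi^2)$, the matrix $\tilde G$ is invertible and $\|\tilde\K-\K_{\rm reg}\|\le Cu$. Moreover, $\|\beta\|+\|\Gamma\|\le C\varpi$, and $\|\beta\|+\|\Gamma\|\le C\epsilon^2$ if $\nabla\varphi$ is Lipschitz.
\end{thm}

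\begin{proof}
By \eqref{eq:quad}, $\K_{\rm reg}=\bar H\bar G^{-1}$. Changing one $e_t$ changes each entry of $\tilde G$ and $\tilde H$ by at most $C\varpi/T$. The bounded differences inequality \cite{McDiarmid} and a union bound give $\|\tilde G-\bar G\|+\|\tilde H-\bar H\|\le Cu$ with the stated probability. For $u\le c$ this implies $\tilde G\succeq\frac\lambda2I$. Now use the identity
\begin{equation}\label{eq:pert}
H_1G_1^{-1}-H_2G_2^{-1}=\big[H_1-H_2-H_2G_2^{-1}(G_1-G_2)\big]G_1^{-1}.
\end{equation}
Finally, for $g=\varphi^i$ or $\varphi^i\varphi^j$ we have $|Sg-g|\le C\varpi$ on $\M$. If $\nabla\varphi$ is Lipschitz, then $\E e=0$ gives $|Sg-g|\le C\epsilon^2$.
\end{proof}

If $\bar G\succeq\lambda I$ for all large $T$, the Borel--Cantelli lemma gives $\tilde\K-\K_{\rm reg}\to0$ almost surely. This is the regularization law of \cite[Thm.~1]{MG}, obtained without a Taylor series or the existence of time averages.

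\subsection{Optimally Regularized \DQ}

The following two assumptions are in force from now on.

\begin{asm}\label{a:cont}
The dictionary $\varphi$ is continuous and not constant on $\M$.
\end{asm}
\begin{asm}\label{a:pe}
There are points $y_1,\dots,y_q\in\M$ with $\frac1q\sum_l\varphi(y_l)\varphi(y_l)^\top\succ\lambda I$.
\end{asm}

Without Assumption~\ref{a:pe}, every $\mathcal X_T$ is empty. It holds for small $\lambda$ whenever the observables are linearly independent on $\M$.

The entries of $G$ and $H$ are time averages of the functions in
\[
\G=\{\varphi^i\varphi^j\}_{i,j}\cup\{\varphi^i\otimes\varphi^j\}_{i,j},
\]
which are defined on $[0,1]^d$ with $d=n$ and $d=2n$, respectively. We shall replace each $g\in\G$ by a \emph{corrector} $\psi\in L^2(\Omega_d)$, evaluated at the decoded states. Put
\[
B(\psi)=\max_{z\in[0,1]^d}|S\psi(z)-g(z)|,\qquad \sigma(\psi)^2=\max_{z\in[0,1]^d}\Var\psi(z+e).
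\]
The \emph{cost} of $\psi$ is $B(\psi)+\sigma(\psi)/\sqrt T$. Define
\begin{equation}\label{eq:rho}
\rho_T(g)=\inf_{\psi\in L^2(\Omega_d)}\Big\{B(\psi)+\frac{\sigma(\psi)}{\sqrt T}\Big\},\qquad
\rho(\epsilon,T)=\max_{g\in\G}\rho_T(g).
\end{equation}
The minimization in \eqref{eq:rho} is convex and involves neither the data nor the dynamics.

Suppose that $z,z'\in[0,1]^d$ differ in only one coordinate, by at most $\epsilon/2$. Their noise cubes share at least half of their volume, so the mean of $\psi$ over the intersection is within $\sqrt2\sigma(\psi)$ of both $S\psi(z)$ and $S\psi(z')$. Hence
\begin{equation}\label{eq:two}
|g(z)-g(z')|\le3\sqrt T\rho_T(g).
\end{equation}
Some $(\varphi^i)^2$ is nonconstant, and any two points of $\M$ are joined by at most $2n/\epsilon$ such steps. Therefore
\begin{equation}\label{eq:floor}
\rho(\epsilon,T)\ge c\,\epsilon/\sqrt T>0 .
\end{equation}

Given correctors $\psi_{ij}$ for $\varphi^i\varphi^j$ and $\Psi_{ij}$ for $\varphi^i\otimes\varphi^j$, set
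\[
G^\circ_{ij}=\frac1T\sum_{t=0}^{T-1}\psi_{ij}(\tilde x_t),\qquad
\hat H_{ij}=\frac1T\sum_{t=0}^{T-1}\Psi_{ij}(\tilde x_{t+1},\tilde x_t).
\]
Let $\hat G$ be the Frobenius projection of $G^\circ$ onto the symmetric matrices that are $\succeq\lambda I$. The estimated regularizers are $\hat\beta=-2(\tilde H-\hat H)^\top$ and $\hat\Gamma=\tilde G-\hat G$. By \eqref{eq:quad}, the corrected problem has the solution
\begin{equation}\label{eq:Kstar}
\K^*=\argmin_A\ \tfrac1T\|\tilde\Phi'-A\tilde\Phi\|^2-\tr(A\hat\beta)-\tr(A^\top A\hat\Gamma)=\hat H\hat G^{-1}.
\end{equation}

\begin{thm}[Optimal recovery for every dictionary]\label{thm:main}
Under Assumptions~\ref{a:cont} and \ref{a:pe}, there are $c,C,T_0$, depending only on $\varphi$ and $\lambda$, with the following property. For all $b\ge1$ and $T\ge T_0$, and any correctors of cost at most $2\rho(\epsilon,T)$,
\[
c\,\rho(\epsilon,T)\le R(\epsilon,T)\le\Risk(\K^*)\le C\rho(\epsilon,T).
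\]
\end{thm}

\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

Thus the correction proposed in \cite{MG} can be carried out from the quantized data alone. No other use of the data improves its worst-case error by more than a constant factor.

\begin{rem}
The closest statistical result is due to Polyanskiy and Wu \cite{PW}, who build on Donoho and Liu \cite{DL}. They use a minimax theorem to compare the risk of estimating an average with a $\chi^2$-modulus of continuity. We borrow this use of duality. For a nonconstant function, that modulus is at least of order $T^{-1/2}$ however small the noise is \cite[Prop.~3]{PW}, so it cannot describe an error of order $\epsilon/\sqrt T$. We obtain uniformity in $\epsilon$ by extracting a corrector from an arbitrary estimator through the H\'ajek projection \cite{Hajek}. A second argument shows that the quotient $HG^{-1}$ is as hard to estimate as each entry of $G$ and $H$.
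\end{rem}

\begin{cor}[Fixed word length]\label{cor:fixed}
Let Assumptions~\ref{a:cont} and \ref{a:pe} hold, and fix $b\ge1$.
\begin{enumerate}
\item[(i)] $R(\epsilon,T)\to0$ as $T\to\infty$. With suitable correctors, $\K^*-\K\to0$ almost surely along every trajectory with $G\succ\lambda I$ for all large $T$.
\item[(ii)] $R(\epsilon,T)=O(T^{-1/2})$ if and only if every $\varphi^i$ belongs to $\Hm$. Otherwise $\sqrt T R(\epsilon,T)\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The operator $S-I$ lowers the degree of polynomials, so $S$ maps the polynomials onto themselves. By the Weierstrass theorem, each $g\in\G$ is a uniform limit of functions $S\psi$ with $\psi$ polynomial. Running through such a sequence slowly enough gives correctors $\psi_T$ with $B(\psi_T)\to0$ and $|\psi_T|\le T^{1/4}$ on $\Omega_d$. Hence $\rho(\epsilon,T)\to0$. By bounded differences, an entry of $G^\circ$ or $\hat H$ deviates from its mean by more than $u$ with probability at most $2\exp(-cu^2\sqrt T)$. The Borel--Cantelli lemma and \eqref{eq:Kerr} below give almost sure convergence.

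(ii) We first note that $S$ maps $L^2(\Omega_d)$ onto $\Hm$. For $d=1$, it is bounded into $H^1(0,1)$ because $(S\psi)'=[\psi(\cdot+\frac\epsilon2)-\psi(\cdot-\frac\epsilon2)]/\epsilon$. A compactly supported $H^1$ extension followed by \eqref{eq:D} is a bounded right inverse. Tensor powers give the claim for all $d$.

Next, $\Hm$ is closed under products. Each Leibniz term $\partial^\alpha u\,\partial^{\alpha'}v$ has $\alpha,\alpha'$ with disjoint supports. Bound each factor by its supremum over the variables in which it is not differentiated. By the one-dimensional Sobolev inequality, the $L^2$ norms of these two bounds are controlled by the $\Hm$ norms of $u$ and $v$. They depend on disjoint sets of variables, so their product is in $L^2$.

If all $\varphi^i\in\Hm$, each $g\in\G$ therefore has a corrector with $B=0$, and $\rho(\epsilon,T)=O(T^{-1/2})$. Conversely, suppose that $\sqrt TR(\epsilon,T)$ is bounded along a subsequence. By Theorem~\ref{thm:main}, $\varphi^i\otimes\varphi^i$ has correctors with $B\to0$ and $\sigma$ bounded. These are bounded in $L^2(\Omega_{2n})$, since finitely many noise cubes cover $\Omega_{2n}$. A weak limit $\Psi$ satisfies $S\Psi=\varphi^i\otimes\varphi^i$. Unless $\varphi^i$ vanishes on $\M$, choose $y\in\M$ with $\varphi^i(y)\ne0$. Then $\psi=\E\Psi(\cdot,y+e)/\varphi^i(y)$ lies in $L^2(\Omega_n)$ and $S\psi=\varphi^i$, so $\varphi^i\in\Hm$.
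\end{proof}

\subsection{Finite Data Regime}

We now evaluate the optimal error jointly in $\epsilon$ and $T$. Let $\omega_s(\epsilon)=\epsilon^{\min\{s,1\}}$ for $s\ne1$, and $\omega_1(\epsilon)=\epsilon(1+\log\frac1\epsilon)$. Put
\[
L_1=1+\log^+(T\epsilon^{2n}),\qquad L_2=1+\log^+(T\epsilon^{4n}),
\]
and
\begin{equation}\label{eq:rate}
r_s(\epsilon,T)=\frac{\omega_s(\epsilon)}{\sqrt T}+
\begin{cases}
\epsilon^s, & T\epsilon^{2n}\le1,\\[2pt]
T^{-s/(2n)}L_2^{\,1-s/(2n)}, & T\epsilon^{2n}>1,\ s<n,\\[2pt]
(\sqrt{L_1}+L_2)/\sqrt T, & T\epsilon^{2n}>1,\ s=n,\\[2pt]
\epsilon^{s-n}/\sqrt T, & T\epsilon^{2n}>1,\ s>n.
\end{cases}
\end{equation}
The extremal observable is the Weierstrass-type function
\[
W_s=\sum_{j\ge1}2^{-js}\tau_{2^j},\qquad \tau_\xi(x)=\prod_{i=1}^n\cos(2\pi\xi x^i).
\]
It belongs to $\mathcal C^s$, since its $r$-th differences are at most $C\sum_j2^{-js}\min\{1,(2^j\|h\|)^r\}\le C\|h\|^s$.

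\begin{thm}[Sharp rates]\label{thm:rates}
Let Assumptions~\ref{a:cont} and \ref{a:pe} hold, and let $s>0$. The following hold for all $b\ge1$ and $T\ge T_0$.
\begin{enumerate}
\item[(i)] If every $\varphi^i\in\mathcal C^s$, then $\Risk(\K^*)\le Cr_s(\epsilon,T)$ for the explicit correctors \eqref{eq:cross}.
\item[(ii)] If the dictionary contains $1$, $x^1$ and $W_s$, then $R(\epsilon,T)\ge c\,r_s(\epsilon,T)$.
\end{enumerate}
In particular, $R(\epsilon,T)\asymp r_s(\epsilon,T)$ for $\varphi=(1,x^1,\dots,x^n,W_s)^\top$.
\end{thm}

\begin{proof}
See Appendices~\ref{ap:up} and \ref{ap:low}.
\end{proof}

One dictionary is thus extremal for all word lengths and all $T\ge T_0$. For $s<n$, its optimal error stays within a logarithmic factor of $T^{-s/(2n)}$ over the whole range $T^{-1/(2n)}\le\epsilon\le1$. On the subrange $T^{-1/(2n)}\le\epsilon\le T^{-1/(4n)}$, additional bits gain only a constant factor. Smooth dictionaries behave differently.

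\begin{cor}[Smooth dictionaries]\label{cor:smooth}
Under Assumptions~\ref{a:cont} and \ref{a:pe}, if every $\varphi^i\in\mathcal C^{n+1}$, then $R(\epsilon,T)\asymp\epsilon/\sqrt T$ for all $b\ge1$ and $T\ge T_0$.
\end{cor}

\begin{proof}
If $T\epsilon^{2n}\le1$, then $\epsilon^{n+1}\le\epsilon/\sqrt T$. Hence $r_{n+1}(\epsilon,T)\le2\epsilon/\sqrt T$ in all cases. The lower bound follows from \eqref{eq:floor} and Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Monomials}

Let $\mathrm B_k$ be the $k$-th Bernoulli polynomial. Since $\int_x^{x+1}\mathrm B_k=x^k$, the function $\psi(y)=\epsilon^k\mathrm B_k(y/\epsilon+\frac12)$ satisfies $S\psi(x)=x^k$. These are Sheppard's corrections \cite{Sheppard}; for $k=2$ one gets $y^2-\epsilon^2/12$, which corresponds to the regularizer of \cite{MG-DMD}. Products over the coordinates correct all monomials. Their gradients are bounded uniformly in $\epsilon$, so their cost is $O(\epsilon/\sqrt T)$. By Corollary~\ref{cor:smooth}, they are optimal up to a constant at every word length.

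In contrast, for $n=1$ and $\varphi(x)=x$, Theorem~\ref{thm:reg} shows that uncorrected \DQ\ concentrates at $\K G/(G+\epsilon^2/12)$. Its relative error stays of order $\epsilon^2$ as $T\to\infty$.

\subsection{Thin plate splines}

The experiments in \cite{MG} use the state coordinates together with functions $g(x)=\|x-a\|^2\log\|x-a\|$. Let the centers $a$ lie in $\M$. Such a function has no Taylor expansion at its center. For $\alpha\in\{0,1\}^n$ with $|\alpha|=k\ge2$, and $x\ne a$,
\[
\partial^\alpha g(x)=(-1)^k2^{k-1}(k-2)!\,(x-a)^\alpha\|x-a\|^{2-2k}.
\]
This expression is homogeneous of degree $2-k$ about $a$. It is square integrable on $\M$ exactly when $2(2-k)+n>0$. The first derivatives are bounded, so $g\in\Hm$ if and only if $n\le3$.

By Corollary~\ref{cor:fixed}, for $n\le3$ the unquantized matrix can be recovered at rate $T^{-1/2}$ from one bit per coordinate. This covers the planar dictionaries used in \cite{MG}. For $n\ge4$, no estimator attains that worst-case rate at any fixed word length, although the gradients are still bounded on $\M$.

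\section{Conclusions}\label{sec:con}

The regularization caused by dither can be estimated from the quantized snapshots and removed. For every continuous nonconstant dictionary, the resulting method is minimax optimal up to a constant over trajectories in the cube with Gram matrix bounded below, uniformly in the word length. Whether the error decays like $T^{-1/2}$ is decided by the mixed derivatives of the observables. The optimal error under a prescribed regularity bound on the dynamics is not determined here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

For the upper bound, let all correctors have cost at most $\varrho$. Summands of $G^\circ_{ij}$ or $\hat H_{ij}$ whose time indices differ by two or more are independent. Each entry therefore has bias at most $B$ and variance at most $3\sigma^2/T$. Projection onto a closed convex set containing $G$ does not increase the distance to $G$, so \eqref{eq:pert} gives
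\begin{equation}\label{eq:Kerr}
\|\K^*-\K\|\le\lambda^{-1}\big(\|\hat H-H\|+\|\K\|\,\|G^\circ-G\|\big).
\end{equation}
Since $\|\K\|\le\lambda^{-1}\max_\M\|\varphi\|^2$, we conclude that
\begin{equation}\label{eq:upper}
\Risk(\K^*)\le C\varrho .
\end{equation}

The lower bound needs two lemmas. The first turns any estimator of an average into a corrector.

\begin{lem}\label{lem:add}
Let $g\in C([0,1]^d)$ and $\eta>0$. Suppose that a possibly randomized estimator $F$ satisfies
\[
\E\Big(F(z_1+e_1,\dots,z_m+e_m)-\frac1m\sum_{i=1}^mg(z_i)\Big)^2\le\eta^2
\]
for all $z_1,\dots,z_m\in[0,1]^d$, where the $e_i$ are independent copies of $e$. Then $\rho_m(g)\le7\eta$.
\end{lem}

\begin{proof}
By Jensen's inequality, we may average $F$ over its randomization and over permutations of its arguments. So let $F$ be deterministic and symmetric, and put $Z=F-\frac1m\sum_ig(z_i)$. Given a probability measure $\pi$ on $[0,1]^d$, draw the $z_i$ independently from $\pi$ and define
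\[
\psi_\pi(y)=m\,\E_\pi F(y,z_2+e_2,\dots,z_m+e_m).
\]
For each $z$ we have $\E\psi_\pi(z+e)^2\le m^2(\eta+\|g\|_\infty)^2$. Hence $\psi_\pi\in L^2(\Omega_d)$. Moreover,
\begin{equation}\label{eq:proj}
\E_\pi[Z\mid z_i,e_i]=\frac{\psi_\pi(z_i+e_i)-g(z_i)}m+\text{constant}.
\end{equation}
After centering, these $m$ variables are the projections of $Z-\E_\pi Z$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\eta^2$. Conditioning on $z_i$ gives
\begin{equation}\label{eq:var}
\int\Var\psi_\pi(z+e)\,d\pi(z)\le m\eta^2 .
\end{equation}

For probability measures $\mu,\nu,\nu'$ on $[0,1]^d$, define
\[
\Lambda(\psi;\mu,\nu,\nu')=\int(S\psi-g)\,d(\nu-\nu')+\frac1{m\eta}\int\Var\psi(z+e)\,d\mu(z).
\]
Let $\pi_\theta=\frac12(\mu+\theta\nu+(1-\theta)\nu')$ for $\theta\in[0,1]$. The function $\theta\mapsto\E_{\pi_\theta}Z$ is a polynomial with values in $[-\eta,\eta]$. By the product rule and \eqref{eq:proj}, its derivative is
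\[
\tfrac12\int(S\psi_{\pi_\theta}-g)\,d(\nu-\nu').
\]
By the mean value theorem, this is at most $2\eta$ for some $\theta$. Since $\mu\le2\pi_\theta$, inequality \eqref{eq:var} then gives $\Lambda(\psi_{\pi_\theta};\mu,\nu,\nu')\le4\eta+2\eta$. Thus $\inf_\psi\Lambda\le6\eta$ for every triple of measures.

Fan's theorem \cite{Fan} states that $\inf_Y\max_X\Lambda=\max_X\inf_Y\Lambda$ if $X$ is compact and convex, $Y$ is convex, and $\Lambda$ is continuous and concave on $X$ and convex on $Y$. Here $\Lambda$ is convex in $\psi\in L^2(\Omega_d)$. It is affine and weakly continuous on the compact set of triples, because $S\psi$ and $S(\psi^2)$ are continuous functions. Hence a single $\psi$ satisfies
\[
\max(S\psi-g)-\min(S\psi-g)+\frac{\sigma(\psi)^2}{m\eta}\le7\eta .
\]
After adding a constant to $\psi$, we have $B(\psi)\le\frac72\eta$ and $\sigma(\psi)/\sqrt m\le\sqrt7\eta$.
\end{proof}

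The second lemma recovers averages from EDMD matrices. Note that $G$, $H$ and $\K$ make sense for any sequence in $\M^{T+1}$ with $G\succ0$. For $u,v\in\M^m$, write
\[
U_1=\frac1m\sum_i\varphi(u_i),\qquad U_2=\frac1m\sum_i\varphi(u_i)\varphi(u_i)^\top,\qquad Y=\frac1m\sum_i\varphi(u_i)\varphi(v_i)^\top ,
\]
and define $V_1,V_2$ from $v$ in the same way as $U_1,U_2$.

\begin{lem}\label{lem:red}
There are $\kappa\in(0,1)$, $T_0$ and $C$, depending only on $\varphi$ and $\lambda$, such that the following holds for $T\ge T_0$ and $m=\lfloor\kappa T\rfloor$. From $(u,v)\in\M^m\times\M^m$ one can form five sequences in $\M^{T+1}$, each with $G\succ\lambda I$. Each sequence places fixed points of $\M$ and entries of $(u,v)$ in prescribed positions, and uses each entry at most once. The pair $(U_2,Y)$ is a $C$-Lipschitz function of their five EDMD matrices.
\end{lem}

\begin{proof}
Choose $a_0,a_1\in\M$ with $\varphi(a_0)\ne\varphi(a_1)$. Each sequence begins with $m$ blocks of length three, indexed by $i=1,\dots,m$. In the five sequences the blocks are, respectively,
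\[
(a_0,a_0,u_i),\quad(a_0,a_1,u_i),\quad(a_0,a_0,v_i),\quad(a_0,a_1,v_i),\quad(a_0,v_i,u_i).
\]
Next comes $x_{3m}=a_0$. The remaining $T-3m$ positions are filled with $q$ constant runs, at the points $y_1,\dots,y_q$ of Assumption~\ref{a:pe}, whose lengths differ by at most one. Take $T_0$ so large that $m\ge q$.

Let $\lambda'>\lambda$ be the least eigenvalue of the matrix in Assumption~\ref{a:pe}. Each run contributes at least $(T-3m)/q-2$ terms to $G$. Thus $G\succeq(1-5\kappa)\lambda'I\succ\lambda I$ for small $\kappa$. Also,
\[
H-G=\frac1T\sum_t\big(\varphi(x_{t+1})-\varphi(x_t)\big)\varphi(x_t)^\top
\]
has at most $3m+q\le4\kappa T$ nonzero terms. Hence $\|\K-I\|\le C_0\kappa$. Here and below, $C_0,C_1,C_2$ do not depend on $\kappa$.

Compare two inputs $(u,v)$ and $(u^\sharp,v^\sharp)$. Write $\Delta$ for the difference of any quantity between them, and let $\mathcal D$ be the largest of the five norms $\|\Delta\K\|$. From $H=\K G$ we get
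\begin{equation}\label{eq:diff}
\Delta H-\Delta G=(\K-I)\Delta G+(\Delta\K)G^\sharp .
\end{equation}
In the first two sequences, with $k=0$ and $k=1$ respectively,
\[
\Delta H=\tfrac mT\big(\Delta U_1\varphi(a_k)^\top+\varphi(a_0)\Delta U_1^\top\big),\qquad \Delta G=\tfrac mT\Delta U_2 .
\]
Since $T/m\le2/\kappa$, equation \eqref{eq:diff} yields
\[
\big\|\Delta U_1\varphi(a_k)^\top+\varphi(a_0)\Delta U_1^\top-\Delta U_2\big\|\le C_1\big(\kappa\|\Delta U_2\|+\mathcal D/\kappa\big),\qquad k=0,1 .
\]
The two matrices on the left differ by a matrix of norm $\|\Delta U_1\|\,\|\varphi(a_0)-\varphi(a_1)\|$. This bounds $\Delta U_1$, and then either inequality bounds $\Delta U_2$:
\[
\|\Delta U_1\|+\|\Delta U_2\|\le C_2\big(\kappa\|\Delta U_2\|+\mathcal D/\kappa\big).
\]
Fix $\kappa$ so that also $C_2\kappa\le\frac12$. Then $\|\Delta U_1\|+\|\Delta U_2\|\le C\mathcal D$. The third and fourth sequences give the same bound for $V_1,V_2$. In the fifth sequence,
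\[
\Delta H=\tfrac mT\big(\Delta Y+\Delta V_1\varphi(a_0)^\top+\varphi(a_0)\Delta U_1^\top\big),\qquad
\Delta G=\tfrac mT(\Delta U_2+\Delta V_2).
\]
So \eqref{eq:diff} gives $\|\Delta Y\|\le C\mathcal D$. In particular, the five matrices determine $(U_2,Y)$, and the dependence is Lipschitz.
\end{proof}

To finish the proof of the theorem, let $\hat\K$ be any estimator with $\Risk(\hat\K)\le\eta$, where $\eta>0$. Its error bound extends from trajectories to all sequences with $G\succ\lambda I$. Indeed, such a sequence is a limit of sequences of distinct points with $G\succ\lambda I$. Each of those is a trajectory of the $C^\infty$ map $f=\sum_{t<T}\vartheta_tx_{t+1}$, where $(\vartheta_t)$ is a smooth partition of unity on $\M$ with $\vartheta_t(x_t)=1$. Along the approximation, $\K$ converges and the law of the data converges in total variation. The bound $\E\min\{\|\hat\K-\K\|^2,L\}\le\eta^2$ therefore passes to the limit, and we let $L\to\infty$.

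Now suppose that all $u_i$ and $v_i$ are observed with independent uniform errors. By simulating the errors at the known points, we obtain a correctly distributed data record for each of the five sequences of Lemma~\ref{lem:red}. Apply $\hat\K$ to each record; independence between the records is not needed. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each entry of the function in Lemma~\ref{lem:red} in this way, and evaluate it at the five estimates. This estimates every entry of $U_2$ and $Y$ with root-mean-square error at most $C\eta$, for all $(u,v)$. To estimate $U_2$ from observations of $u$ alone, take $v_i=a_0$.

By Lemma~\ref{lem:add} and $m\le T$, we get $\rho_T(g)\le\rho_m(g)\le7C\eta$ for every $g\in\G$. Hence $R(\epsilon,T)\ge c\rho(\epsilon,T)$. None of the constants involves $\epsilon$. \hfill$\blacksquare$

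\section{Proof of Theorem~\ref{thm:rates}(i)}\label{ap:up}

By \eqref{eq:upper}, it suffices to construct correctors of cost at most $Cr_s(\epsilon,T)$. Put $h_0=1$ and $h_j=\epsilon2^{-j}$ for $j\ge1$, and let $A_j=h_j^{s-n}$.

\emph{Step 1: correctors for each scale.} Let $g\in\mathcal C^s$ be decomposed as in \eqref{eq:LP}. Write $\epsilon=2^{-l_0}$ and $g_{\rm lo}=\sum_{l\le l_0}g_l$. With $r=\lfloor s\rfloor+1$, define
\[
\psi_0=\sum_{i=0}^{r-1}(I-S)^ig_{\rm lo},\qquad\text{so that}\qquad S\psi_0=g_{\rm lo}-(I-S)^rg_{\rm lo}.
\]
The operator $S$ commutes with derivatives and does not increase the supremum norm. Therefore
\begin{equation}\label{eq:psi0}
\|\psi_0\|_\infty\le C,\qquad \epsilon\|\nabla\psi_0\|_\infty\le C\epsilon\sum_{l\le l_0}2^{l(1-s)}\le C\omega_s(\epsilon).
\end{equation}
From $\|(I-S)u\|_\infty\le C\epsilon\|\nabla u\|_\infty$ and $r>s$, we also obtain
\[
\|\partial^\alpha(I-S)^rg_{\rm lo}\|_\infty\le C_\alpha\epsilon^r\sum_{l\le l_0}2^{l(r+|\alpha|-s)}\le C_\alpha\epsilon^{s-|\alpha|}.
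\]
Set $v_1=g_{l_0+1}+(I-S)^rg_{\rm lo}$ and $v_j=g_{l_0+j}$ for $j\ge2$. These functions are supported in a fixed cube and satisfy $\|\partial^\alpha v_j\|_\infty\le C_\alpha h_j^{s-|\alpha|}$. Let $\psi_j=Dv_j$ for $j\ge1$. Then
\begin{equation}\label{eq:dec}
g=\sum_{j\ge0}S\psi_j\ \text{ on }\M,\qquad \|S\psi_j\|_\infty\le Ch_j^s .
\end{equation}

\emph{Step 2: almost orthogonality.} At any point, at most $C\epsilon^{-n}$ terms of \eqref{eq:D} are nonzero. Together with \eqref{eq:psi0}, this gives
\[
\|\psi_j\|_\infty\le CA_j,\qquad \|\partial_1\psi_j\|_\infty\le CA_j2^j/\epsilon\qquad(j\ge0).
\]
For $k\ge1$, omitting $\partial_1$ in \eqref{eq:D} shows that $\psi_k=\partial_1\zeta_k$ with $\|\zeta_k\|_\infty\le CA_k\epsilon2^{-k}$. Integrating by parts over the noise cube, for $j\le k$ and $k\ge1$,
\[
|\E\,\psi_j(x+e)\psi_k(x+e)|\le\|\zeta_k\|_\infty\Big(\frac2\epsilon\|\psi_j\|_\infty+\|\partial_1\psi_j\|_\infty\Big)\le CA_jA_k2^{j-k}.
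\]
The final bound also holds for $j=k=0$. Thus the Gram matrix of the random variables $\psi_j(x+e)/A_j$ has bounded absolute row sums. Its operator norm is at most $C$, uniformly in $x$ and $\epsilon$.

\emph{Step 3: truncation.} For $0<\delta\le\epsilon$, we correct $g$ and $g\otimes g'$ by
\begin{equation}\label{eq:cross}
\psi=\sum_{h_j\ge\delta}\psi_j,\qquad \Psi=\sum_{h_jh_k\ge\delta}\psi_j\otimes\psi'_k ,
\end{equation}
where the $\psi'_k$ are built from $g'$. The second sum is a hyperbolic-cross truncation in the manner of Smolyak \cite{Smolyak}. Since $\mathcal C^s$ is closed under products, \eqref{eq:cross} covers all of $\G$. We bound the cost of $\Psi$; for $\psi$ the same bounds hold with only the terms $k=0$.

By \eqref{eq:psi0}, $\sigma(\psi_0\otimes\psi_0')\le C\omega_s(\epsilon)$. The errors in the two arguments are independent, so the normalized Gram matrix of the products $\psi_j\otimes\psi'_k$ is the tensor product of two matrices from Step~2. With \eqref{eq:dec}, this gives
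\[
B(\Psi)\le C\sum_{h_jh_k<\delta}(h_jh_k)^s,\qquad
\sigma(\Psi)\le C\omega_s(\epsilon)+CV,\qquad V^2=\sum_{\delta\le h_jh_k<1}(h_jh_k)^{2(s-n)} .
\]
Every product $h_jh_k<1$ is a power of two $h\le\epsilon/2$, and each such $h$ arises from at most $2+\log_2^+(\epsilon^2/h)$ pairs. With $\ell=1+\log^+(\epsilon^2/\delta)$, summation yields
\[
B(\Psi)\le C\ell\delta^s,\qquad
V^2\le C\begin{cases}\ell\,\delta^{2(s-n)},&s<n,\\ \log(\epsilon/\delta)+\ell^2,&s=n,\\ \epsilon^{2(s-n)},&s>n.\end{cases}
\]

\emph{Step 4: choice of $\delta$.} If $T\epsilon^{2n}\le1$, take $\delta=\epsilon$. Then $V=0$ and $B(\Psi)\le C\epsilon^s$. Now let $T\epsilon^{2n}>1$.
\begin{itemize}
\item For $s<n$, take $\delta=(TL_2)^{-1/(2n)}$. Then $\ell\le2L_2$, and both $B(\Psi)$ and $V/\sqrt T$ are at most $CL_2\delta^s=CT^{-s/(2n)}L_2^{1-s/(2n)}$.
\item For $s=n$, take $\delta=T^{-1/(2n)}$. Then $\ell\le L_2$ and $\log(\epsilon/\delta)\le L_1$.
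\item For $s>n$, take $\delta$ so small that $\ell\delta^s\le\epsilon^{s-n}/\sqrt T$.
\end{itemize}
In each case the cost is at most $Cr_s(\epsilon,T)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rates}(ii)}\label{ap:low}

We test correctors against oscillations that averaging over a noise cube almost erases. Call $p$ \emph{resonant} if it is a finite sum of the form on the left below, with every $\xi_i$ a positive integer multiple of $2/\epsilon$. Its primitive $p^\flat$ is defined on the right:
\[
p(z)=\sum_\xi p_\xi\prod_{i=1}^d\cos(2\pi\xi_iz^i),\qquad
p^\flat(z)=\sum_\xi p_\xi\prod_{i=1}^d\frac{\sin(2\pi\xi_iz^i)}{2\pi\xi_i}.
\]
Unmarked integrals and norms are over $[0,1]^d$.

\begin{lem}\label{lem:test}
If $g$ is continuous and $\frac12$-periodic in each coordinate, and $p\neq0$ is resonant, then
\[
\rho_T(g)\ge8^{-d}\,\frac{|\int gp|}{\|p\|_1+\sqrt T\|p^\flat\|_2}.
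\]
\end{lem}

\begin{proof}
Let $\chi$ vanish outside $[0,1)$. On each interval $[k\epsilon,(k+1)\epsilon)\subset[0,1)$, let it equal the value of $\min\{t,1-t\}$ at the midpoint. Then $0\le\chi\le1$, and the jumps of $\chi$ are at most $\epsilon$. If $\epsilon\le\frac12$, then $\chi(t)+\chi(t+\frac12)=\frac12$ on $[0,\frac12)$. If $\epsilon=1$, then $\chi=\frac12$ on $[0,1)$. Put $X(z)=\prod_i\chi(z^i)$. Since $gp$ is $\frac12$-periodic in each coordinate,
\begin{equation}\label{eq:env}
\Big|\int gXp\Big|\ge4^{-d}\Big|\int gp\Big| .
\end{equation}

Let $\xi$ be a positive multiple of $2/\epsilon$. The function $\sin(2\pi\xi t)$ vanishes at the jumps of $\chi$, so $\chi(t)\sin(2\pi\xi t)/(2\pi\xi)$ is a primitive of $\chi(t)\cos(2\pi\xi t)$ on $\R$. Consequently,
\[
S\big[\chi\cos(2\pi\xi\,\cdot)\big](y)=\frac{\chi(y+\frac\epsilon2)-\chi(y-\frac\epsilon2)}\epsilon\cdot\frac{\sin(2\pi\xi y)}{2\pi\xi}.
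\]
The first factor has modulus at most one and is constant inside the noise cube at each point of $\epsilon\mathbb Z$. The noise cubes at the points $z\in\epsilon\mathbb Z^d\cap[0,1]^d$ tile $\Omega_d$. On each of them, therefore, $S(Xp)=\theta_zp^\flat$ with $|\theta_z|\le1$. By the symmetry of $S$, every $\psi\in L^2(\Omega_d)$ satisfies
\[
\int(S\psi)Xp=\int_{\Omega_d}\psi\,S(Xp)=\epsilon^d\sum_z\theta_z\,\E\big[\psi(z+e)p^\flat(z+e)\big].
\]
By periodicity, $p^\flat(z+e)$ has mean zero and variance $\|p^\flat\|_2^2$. The sum has $(1+1/\epsilon)^d$ terms, so the right side has modulus at most $2^d\sigma(\psi)\|p^\flat\|_2$. With \eqref{eq:env},
\[
4^{-d}\Big|\int gp\Big|\le B(\psi)\|p\|_1+2^d\sigma(\psi)\|p^\flat\|_2
\le2^d\Big(B(\psi)+\frac{\sigma(\psi)}{\sqrt T}\Big)\big(\|p\|_1+\sqrt T\|p^\flat\|_2\big).\qedhere
\]
\end{proof}

By Theorem~\ref{thm:main}, it suffices to bound $\rho=\rho(\epsilon,T)$ below by a constant multiple of each term of \eqref{eq:rate}. The family $\G$ contains $x^1$, $W_s$ and $W_s\otimes W_s$, and Lemma~\ref{lem:test} applies to the last two. Put $\xi_j=2^j/\epsilon$. For $j\ge1$, the function $\tau_{\xi_j}$ is resonant, and
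\[
\int W_s\tau_{\xi_j}=2^{-n}\xi_j^{-s},\qquad \|\tau_{\xi_j}^\flat\|_2\le\xi_j^{-n}.
\]

\emph{Step 1: one frequency.} Taking $p=\tau_{\xi_j}$ gives
\begin{equation}\label{eq:one}
\rho\ge\frac{c\,\xi_j^{-s}}{1+\sqrt T\xi_j^{-n}}\qquad(j\ge1).
\end{equation}
With $j=1$, we get $\rho\ge c\epsilon^s$ if $T\epsilon^{2n}\le1$, and $\rho\ge c\epsilon^{s-n}/\sqrt T$ otherwise. This settles the first and last cases of \eqref{eq:rate}. If $T\epsilon^{2n}>1$, let $J$ be the least index with $\xi_J\ge T^{1/(2n)}$. Then $J\ge1$, $\xi_J<2T^{1/(2n)}$ and $J\ge cL_1$. With $j=J$, inequality \eqref{eq:one} gives
\begin{equation}\label{eq:nolog}
\rho\ge cT^{-s/(2n)} .
\end{equation}

\emph{Step 2: the term $\omega_s(\epsilon)/\sqrt T$.} For $s>1$ this is \eqref{eq:floor}. For $s<1$ it follows from \eqref{eq:one} with $j=1$. For $s=1$, compare $W_1$ at $(\frac17+\frac\epsilon2,0,\dots,0)$ and at $(\frac17,0,\dots,0)$. Apply Taylor's formula to the terms with $2^j\le1/\epsilon$, and bound the other terms by their amplitudes. The difference is
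\[
-\pi\epsilon\sum_{2\le2^j\le1/\epsilon}\sin(2\pi2^j/7)+O(\epsilon).
\]
Any three consecutive sines add up to $\sin\frac{2\pi}7+\sin\frac{4\pi}7+\sin\frac{8\pi}7>0$. So \eqref{eq:two} gives $\sqrt T\rho\ge c\epsilon\log\frac1\epsilon-C\epsilon$. Combined with \eqref{eq:floor}, this yields $\rho\ge c\,\omega_1(\epsilon)/\sqrt T$.

\emph{Step 3: $s=n$ and $T\epsilon^{2n}>1$.} Take $p=\sum_{j=1}^J\xi_j^n\tau_{\xi_j}$, with $J$ from Step~1. By orthogonality,
\[
\int W_np=2^{-n}J,\qquad \|p^\flat\|_2\le\sqrt J,\qquad \|p\|_1\le2\xi_J^n\le C\sqrt T .
\]
Hence $\rho\ge c\sqrt{J/T}\ge c\sqrt{L_1/T}$. If $T\epsilon^{4n}\le1$, then $L_2=1$ and this suffices. Otherwise, redefine $J$ as the least index with $\xi_J\ge T^{1/(4n)}$, so that $J\ge cL_2$ and $\|p\|_1\le CT^{1/4}$. Testing $W_n\otimes W_n$ against $p\otimes p$ gives
\[
\rho\ge\frac{cJ^2}{\sqrt T+J\sqrt T}\ge\frac{cL_2}{\sqrt T}.
\]

\emph{Step 4: $s<n$ and $T\epsilon^{2n}>1$.} If $T\epsilon^{4n}\le4^{4n}$, then $L_2$ is bounded and \eqref{eq:nolog} suffices. Otherwise we use a Riesz product along a hyperbola of frequencies, a device taken from \cite{Temlyakov}. For $m\ge1$, put $\eta_j=4^j/\epsilon$ and $\delta_m=\epsilon^24^{-m-1}$, so that $\eta_j\eta_{m+1-j}=1/\delta_m$. Define
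\[
p(x,y)=\prod_{j=1}^m\big(1+\tau_{\eta_j}(x)\tau_{\eta_{m+1-j}}(y)\big)-1
=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}\ \prod_{i=1}^n\gamma_I(x^i)\gamma_{I^*}(y^i),
\]
where $I^*=\{m+1-j:j\in I\}$ and $\gamma_I(t)=\prod_{j\in I}\cos(2\pi\eta_jt)$.

The function $\gamma_I$ is an average of cosines with frequencies $\eta_{\max I}+\sum_{j\in I,\,j<\max I}\pm\eta_j$. These are multiples of $4/\epsilon$ that lie strictly between $\frac23\eta_{\max I}$ and $\frac43\eta_{\max I}$. Expansions in base four with digits $0,\pm1$ are unique. Hence distinct sets $I$ share no frequency, and a frequency is a power of two only if $|I|=1$.

It follows that $p$ is resonant and has mean zero. Since $p+1\ge0$, we have $\|p\|_1\le2$. Only the singletons $I$ correlate with $W_s\otimes W_s$, so
\[
\int(W_s\otimes W_s)\,p=4^{-n}m\,\delta_m^s .
\]
Furthermore, $\|\gamma_I^\flat\|_2\le1/\eta_{\max I}$, and the primitives of the terms with distinct $I$ are orthogonal. If $\max I-\min I=k$, then $\eta_{\max I}\,\eta_{\max I^*}=4^k/\delta_m$. There are at most $m2^k$ such sets $I$. Therefore
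\[
\|p^\flat\|_2^2\le m\,\delta_m^{2n}\sum_{k\ge0}2^k16^{-k}\le2m\,\delta_m^{2n},
\]
and Lemma~\ref{lem:test} gives
\[
\rho\ge\frac{c\,m\,\delta_m^s}{1+(Tm\,\delta_m^{2n})^{1/2}} .
\]
Choose the least $m\ge1$ with $Tm\,\delta_m^{2n}\le1$. Then $4^{2n(m+1)}\ge T\epsilon^{4n}$, so $m\ge cL_2$. Since $T\epsilon^{4n}>4^{4n}$, we have $m\ge2$, and minimality gives $Tm\,\delta_m^{2n}>4^{-2n}$. Thus
\[
\rho\ge c\,m\,(Tm)^{-s/(2n)}\ge c\,T^{-s/(2n)}L_2^{\,1-s/(2n)} .
\]
All terms of \eqref{eq:rate} are now accounted for. \hfill$\blacksquare$

\end{document}
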